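# Plug-in minimax probability machines

Claude

*Autonomous unpublished manuscript*

**Abstract** The minimax probability machine returns a hyperplane together with a bound on its misclassification rate. The bound is proved for the true class means and covariance matrices, but it is computed from empirical ones. The usual repair, adopted in the high-probability machine of Cousins and Shawe-Taylor (2017), is to control the error in the moments. We ask instead how wrong the unrepaired bound can be for the one hyperplane that the machine returns. We show that, for every distribution, the reported number is almost as reliable as an error rate measured on held-out data. With $m$ observations of a class in $d$ dimensions, it suffices to add a dimension-free confidence term and about $2d/m$. The inputs need not be bounded, and their moments need not exist. In contrast, a guarantee that covers all hyperplanes must pay order $\sqrt{d/m}$. The result extends to regularised and kernel machines, with $d$ replaced by an empirical effective dimension. The coefficient of $d/m$ is optimal up to a factor of two.

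**Keywords** Classification · Minimax program · Generalisation bounds · Effective dimension

## 1 Introduction

A classifier is more useful when it comes with a guarantee on its future performance. Most guarantees come from uniform convergence (Vapnik 1998), which adds a measure of complexity to the training error. The minimax probability machine (MPM) of Lanckriet et al. (2003) obtains one from a Chebyshev inequality, using only the mean and covariance matrix of each class. In practice these moments are estimated from the same sample that determines the hyperplane, and the inequality no longer applies to the number $\hat\varepsilon$ that the machine reports. We call $\hat\varepsilon$ the *plug-in bound*.

Cousins and Shawe-Taylor (2017) restore the guarantee by building confidence regions for the moments into the optimisation. They found that the resulting high-probability MPM (HP-MPM) often has no meaningful solution. Their experiments therefore use a fraction of the prescribed correction, which gives good predictors but loses the guarantee. This raises the question of whether the moments need to be estimated accurately at all. By how much can the error of the machine's own hyperplane exceed the plug-in bound?

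We show that, for any distributions and any $\theta\in(0,1]$, the error on a class with $m$ observations is, with probability at least $1-\delta$, at most

$$
\hat\varepsilon+\sqrt{\frac{2\hat\varepsilon L}{m}}+\frac{(2+\theta)d+C_\theta L}{m},\qquad L=\ln\frac{m^8}{\delta},
$$

where $C_\theta$ depends on $\theta$ alone. The dimension does not appear under the square root. Uniform convergence cannot give such a bound, because for some other hyperplanes the plug-in bound is wrong by order $\sqrt{\hat\varepsilon d/m}$. Moment estimation cannot give it either, because it holds in examples where the true class mean is on the wrong side of the hyperplane. The proof uses the fact that the two class ellipsoids touch at the optimum.

Section 2 recalls the machines and discusses earlier work. Section 3 derives the guarantees from a general theorem, which is proved by a counting argument in Sect. 4. Kernels are treated in Sect. 5 and lower bounds in Sect. 6. Section 7 describes what remains open.

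## 2 Minimax probability machines

For $j=0,1$ we observe $m_j\ge2$ points from a distribution $\mathcal D_j$ on $\mathbb R^d$, all observations being independent. The empirical mean and covariance matrix, both normalised by $m_j$, are $\hat x_j$ and $\hat\Sigma_j$. The MPM rests on the following inequality.

**Theorem 1** (Marshall and Olkin 1960; Lanckriet et al. 2003) *Suppose that $b-w^T\bar x=\kappa\sqrt{w^T\Sigma w}>0$. Over all distributions with mean $\bar x$ and covariance matrix $\Sigma$, the supremum of $P(w^Tx\ge b)$ is $1/(1+\kappa^2)$.*

Fix constants $A_0,A_1\ge0$ and write

$$
s_j(w,\kappa)=\sqrt{\kappa^2w^T\hat\Sigma_jw+A_j(2+\kappa^2)\|w\|^2}.
$$

We consider the program

$$
\max_{w,b,\kappa\ge0}\ \kappa\quad\text{s.t.}\quad w^T\hat x_1-b\ge s_1(w,\kappa),\qquad b-w^T\hat x_0\ge s_0(w,\kappa),\tag{1}
$$

over unit vectors $w$ with $w^T(\hat x_1-\hat x_0)>0$. The plug-in MPM is the case $A_0=A_1=0$. For inputs of norm at most $R$, the HP-MPM takes

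$$
A_j=\nu\,\frac{2R^2}{\sqrt{m_j}}\Big(2+\sqrt{2\ln(2/\delta)}\Big),\tag{2}
$$

with $\nu=1$ in the theory of Cousins and Shawe-Taylor (2017) and $\nu$ as small as $0.05$ in their experiments.

Let $(w,b,\hat\kappa)$ be any measurably chosen solution and put $\hat\varepsilon=1/(1+\hat\kappa^2)$. If (1) is infeasible we set $\hat\varepsilon=1$. If it is unbounded, then $A_0=A_1=0$ and some admissible $w$ has zero empirical variance in both classes. We then use this $w$, place the hyperplane midway between the means, and set $\hat\varepsilon=0$.

The machine predicts class 1 when $w^Tx>b$ and class 0 when $w^Tx<b$. Ties go to the class whose whole sample lies on the hyperplane if there is one, and are otherwise broken arbitrarily. We write $\mathrm{err}_j$ for the probability, given the training data, of misclassifying a new point from $\mathcal D_j$.

Guarantees for estimated moments are usually based on confidence regions. This is the approach of Shawe-Taylor and Cristianini (2003) for the MPM, and of Calafiore and El Ghaoui (2006), Delage and Ye (2010) and Comden et al. (2021) in robust optimisation. It requires information on the support or the tails. Saw et al. (1984) and Stellato et al. (2017) prove Chebyshev inequalities with sample moments and no such information. These concern a fixed direction or the exterior of the whole ellipsoid, and in the second case the leading term is multiplied by $d$.

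The strongest assumption-free guarantee that we know for the MPM follows from uniform convergence. Theorem 1, applied to the empirical distribution, bounds the training error by $\hat\varepsilon$. Relative deviation bounds then add a term of order $\sqrt{\hat\varepsilon d/m}+d/m$, up to logarithms (Vapnik 1998; see Kontorovich and Larsen 2026 for a finer study of half-spaces). Our bound improves on this when $d$ is large compared with $L$ and small compared with $m\hat\varepsilon$.

A correction of the form $2d/m$ is familiar from least squares (Mallows 1973). Leave-one-out arguments give corrections of this order without assumptions on the inputs, but only in expectation (Forster and Warmuth 2002; Mourtada et al. 2021). Such results need not hold with high probability, as the latter paper and Aden-Ali et al. (2023a) show. High-probability bounds of order $d/m$ are known for solutions that satisfy every sampled constraint and are determined by a few of them (Campi and Garatti 2008; Bousquet et al. 2020). The MPM has neither property.

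## 3 High-probability plug-in bounds

We begin with a single sample $S=(x_1,\dots,x_m)$, $m\ge2$, drawn independently from a distribution $\mathcal D$, with empirical moments $\hat x$ and $\hat\Sigma$. For $\rho\ge0$ its effective dimension is

$$
\hat d(\rho)=\sum_l\frac{\sigma_l}{\sigma_l+\rho}\le\min(d,m-1),
$$

where the $\sigma_l$ are the positive eigenvalues of $\hat\Sigma$. For affine functions $u,f$ with linear parts $w_u,w_f$, define

$$
Q_{S,\rho}(u,f)=\sum_{i=1}^mu(x_i)f(x_i)+m\rho\,w_u^Tw_f=m\Big[u(\hat x)f(\hat x)+w_u^T(\hat\Sigma+\rho I)w_f\Big],\tag{3}
$$

and abbreviate $Q(u,u)$ to $Q(u)$.

Fix $\rho_0\ge0$. A *rule* assigns measurably to a sample $S$ an affine function $u_S$ and a number $\rho_S\in[\rho_0,3m\rho_0]$. It may be undefined on some samples, about which nothing is then claimed. Write $Q_S=Q_{S,\rho_S}$. We call the rule *comparable* if, for any two samples $S,S'$ on which it is defined,

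$$
Q_S(u_S,\,u_{S'}-u_S)\ge0\qquad\text{or}\qquad Q_{S'}(u_{S'},\,u_S-u_{S'})\ge0.\tag{4}
$$

**Theorem 2** *For every $\theta\in(0,1]$ there is a constant $C_\theta$ with the following property. For $\delta\in(0,1)$ let $L=\ln(m^8/\delta)$ and*

$$
\Phi_m(\varepsilon,t)=\varepsilon+\sqrt{\frac{2\varepsilon L}{m}}+\frac{(2+\theta)t+C_\theta L}{m}.
$$

*For every distribution $\mathcal D$ and every comparable rule, with probability at least $1-\delta$,*

$$
\mathcal D\{u_S\ge1\}\le\Phi_m\big(Q_S(u_S)/m,\ \hat d(\rho_0)\big).
$$

The proof is given in Sect. 4. From now on $C_\theta$ may be enlarged from one statement to the next. To apply the theorem we use the ellipsoids

$$
\mathcal E(\kappa,\rho)=\{\hat x+(\hat\Sigma+\rho I)^{1/2}e:\ \|e\|\le\kappa\}.
$$

The next result is a version of Theorem 1 for sample moments and a data-dependent half-space.

**Proposition 1** *Let $\mathcal C$ be a fixed family of sets that is totally ordered by inclusion. Suppose that from the sample we choose measurably $\kappa>0$, $\rho\in[\rho_0,3m\rho_0]$ and a half-space $H=\{w^Tx\ge b\}$ with $w^T(\hat\Sigma+\rho I)w>0$, such that for some $F\in\mathcal C$*

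$$
F\subseteq H,\qquad\mathcal E(\kappa,\rho)\subseteq\{w^Tx\le b\},\qquad F\cap\mathcal E(\kappa,\rho)\ne\emptyset.
$$

*If $\rho_0=0$, we may on some samples choose instead $H=\{w^T(x-\hat x)>0\}$ with $w^T\hat\Sigma w=0$, and put $\kappa=\infty$. Then, with probability at least $1-\delta$,*

$$
\mathcal D(H)\le\Phi_m\Big(\frac1{1+\kappa^2},\ \hat d(\rho_0)\Big).
$$

*Proof* For a choice of the first kind, put $\sigma^2=w^T(\hat\Sigma+\rho I)w$ and $\varepsilon=1/(1+\kappa^2)$. A point $z\in F\cap\mathcal E(\kappa,\rho)$ lies on the hyperplane and maximises $w^Tx$ over the ellipsoid. Hence

$$
z=\hat x+\kappa(\hat\Sigma+\rho I)w/\sigma,\qquad b=w^T\hat x+\kappa\sigma.
$$

We take $\rho_S=\rho$ and the function used in the classical proof of Theorem 1,

$$
u_S(x)=\varepsilon\big(1+\kappa\,w^T(x-\hat x)/\sigma\big).
$$

Then $H=\{u_S\ge1\}$ and $u_S(z)=1$. By (3),

$$
Q_S(u_S,f)=m\varepsilon f(z)\quad\text{for every affine }f.\tag{5}
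$$

In particular $Q_S(u_S)=m\varepsilon$. Given two such samples, we may assume that $F\subseteq F'$. Then $z\in H'$, so $Q_S(u_S,u_{S'}-u_S)=m\varepsilon(u_{S'}(z)-1)\ge0$.

For a choice of the second kind, let $u_S=t\,w^T(x-\hat x)$, where $t$ is the least positive integer with $\mathcal D\{u_S\ge1\}\ge\mathcal D(H)-1/m$. Here $Q_S(u_S,\cdot)=0$, so (4) holds against every other sample. The rule is therefore comparable, and Theorem 2 applies. □

**Corollary 1** *Let $\mathcal D_0,\mathcal D_1$ be arbitrary distributions, let $A_0,A_1\ge0$ be fixed, and let $\hat d_j$ be the effective dimension of the sample from class $j$. For each $j$, with probability at least $1-\delta$, the solution of (1) satisfies*

$$
\mathrm{err}_j\le\Phi_{m_j}\big(\hat\varepsilon,\ \hat d_j(A_j)\big).
$$

*Proof* By symmetry take $j=0$, and condition on the sample from class 1. Let $\mathcal E_j(\kappa)$ be the ellipsoid of class $j$ with radius $\kappa$ and $\rho=A_j(1+2/\kappa^2)$. Its support function is $w^T\hat x_j+s_j(w,\kappa)$, which is nondecreasing in $\kappa$. Thus $\mathcal C=\{\mathcal E_1(\kappa):\kappa>0\}$ is a fixed, totally ordered family. Set $\rho_0=A_0$.

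If $\hat\varepsilon\ge1-1/m_0$ the claim is trivial, so assume that $\hat\kappa^2\ge1/m_0$. If $A_0=0$ and $w^T\hat\Sigma_0w=0$, all errors on class 0 lie in $\{w^T(x-\hat x_0)>0\}$, which is a choice of the second kind.

In the remaining case $\hat\kappa$ is finite and $A_0(1+2/\hat\kappa^2)\in[\rho_0,3m_0\rho_0]$. The constraints in (1) say that the hyperplane separates $\mathcal E_0(\hat\kappa)$ from $\mathcal E_1(\hat\kappa)$. These ellipsoids meet, for otherwise they could be separated strictly and, by continuity, $\hat\kappa$ could be increased. We therefore have a choice of the first kind, and Proposition 1 applies. □

The proof does not use the equality of the two radii. It applies to any variant whose hyperplane separates touching class ellipsoids, such as the minimum error MPM of Huang et al. (2004), with each class receiving its own plug-in bound.

We can also compare the plug-in MPM with the machine that knows the true moments.

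**Corollary 2** *Suppose that both classes have finite second moments, and let $\varepsilon_*$ be the optimal MPM bound for the true moments. Then the plug-in MPM satisfies*

$$
\mathbb E\,\mathrm{err}_j\le\varepsilon_*+\sqrt{\frac{18\,\varepsilon_*\ln m_j}{m_j}}+\frac{(2+\theta)d+C_\theta\ln m_j}{m_j}.
$$

*Proof* Consider any two distributions with finite second moments, and let $\|\cdot\|_j$ be their $L_2$ norms. Let $f$ be affine, with means $\mu_0,\mu_1$ and standard deviations $\tau_0,\tau_1$, and put $t=\mu_1-\mu_0$. The triangle inequality in the plane gives

$$
\|f\|_0+\|1-f\|_1\ge\sqrt{(\tau_0+\tau_1)^2+(1-t)^2},
$$

with equality for a suitable constant term of $f$. For given $t$, the least value of $\tau_0+\tau_1$ is $|t|/\kappa$, where $\kappa$ is the optimal MPM radius. Minimising over $t$ yields

$$
\min_f\ \|f\|_0+\|1-f\|_1=(1+\kappa^2)^{-1/2}.
$$

If the two distributions have the same mean, then $t=0$ and both sides equal 1.

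Now insert the minimiser for the true distributions into the empirical problem. Minkowski's inequality gives $\mathbb E\hat\varepsilon\le\varepsilon_*$. The claim follows from Corollary 1 with $\delta=1/m_j$ and Jensen's inequality. □

Theorem 2 also covers least squares classification. For labels $y=\pm1$, apply it to the points $yx$ and the function $u=1-w^T(yx)$, with $\rho_0=0$. If $w$ minimises the training squared loss over a member of a fixed nested family of convex sets, then (4) is the first-order optimality condition for the larger set. The misclassification rate is therefore at most $\Phi_m(\text{mean squared training loss},d)$. For example, this holds for the lasso however its penalty is chosen from the training data.

## 4 Counting scheme

As in scenario optimisation (Campi and Garatti 2008), we bound the probability that $k$ new points are all misclassified. This amounts to counting the subsets of size $k$, among $m+k$ points, that are wholly misclassified when left out of training. Hanneke and Kontorovich (2026) also use a deletion argument, for the realisable support vector machine.

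We count by random sampling, in the manner of Clarkson and Shor (1989). A small fraction of the points are marked and given random thresholds. Each set to be counted has a known chance of being compatible with the marks. Comparability then shows that few sets can be compatible at once, unless the marked points outweigh the unmarked ones in some direction. We first bound the cost of ruling this out.

**Discarding step:** Let $v_1,\dots,v_n$ be vectors and let $\Lambda$ be a positive definite matrix. For a set of indices $U$ put

$$
V_U=\Lambda+\sum_{i\in U}v_iv_i^T,\qquad D(U)=\sum_{i\in U}v_i^TV_U^{-1}v_i=\operatorname{tr}(I-\Lambda V_U^{-1}).
$$

The last expression shows that $D(U)$ is nondecreasing in $U$.

Mark each index independently with probability $\lambda$, and let $B$ be the set of marked indices. Independently, draw thresholds $\xi_i$ uniformly from $[\frac12-\lambda^2,\,1-\lambda^2]$. Given $\beta>0$, put $g_i=(1+\beta)\xi_i/(1-\xi_i)$. Let $r$ be the least size of a set $B_0\subseteq B$ such that

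$$
\sum_{i\in B\setminus B_0}g_iv_iv_i^T\preceq V_{B^c}.\tag{6}
$$

**Lemma 1** *For every $\theta\in(0,1]$ there are $\beta\in(0,\frac12)$ and $\lambda_0\in(0,\frac1{10}]$, depending only on $\theta$, such that for all $0<\lambda\le\lambda_0$ and $D>0$,*

$$
\mathbb E\big[2^r\,\mathbf 1\{D(B^c)\le D\}\big]\le e^{(2+\theta)\lambda D}.
$$

The proof combines a barrier argument in the spirit of Batson et al. (2012), the determinant potential of online regression (Azoury and Warmuth 2001), and a reverse-order argument like that of Aden-Ali et al. (2023b).

*Proof* Put $K=2^{1+\beta}$ and $c=2(1+\beta)^3(K-1)$. Since $c\to2$ as $\beta\to0$, we can fix $\beta$ so that

$$
\frac{c}{\beta(1+\beta)}\ln\frac1{1-\beta}<2+\theta.\tag{7}
$$

Let $\pi=\lambda/\beta$ and $s=c\pi$, with $\lambda$ small enough that both are below 1. We generate the marks in two stages. Each index enters a pool with probability $\beta$, and each member of the pool is marked with probability $\pi$.

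We visit the pool in uniformly random order, revealing marks and thresholds as we go. We maintain two matrices $V$ and $W$, both initially equal to $\Lambda+\sum_{i\notin\text{pool}}v_iv_i^T$. For the current vector $v$, with weight $g$ and threshold $\xi$, write

$$
\ell=v^TW^{-1}v,\qquad h=\frac{\ell}{1+\ell},\qquad\bar h=\frac{v^TV^{-1}v}{1+v^TV^{-1}v}.
$$

There are three possible actions.

- If $v$ is unmarked, add $vv^T$ to both matrices.
- If $v$ is marked and $g\ell\le1/(1+\beta)$, subtract $gvv^T$ from $W$.
- Otherwise discard $v$.

Throughout, $0\prec W\preceq V$, and so $\bar h\le h$. Positivity of the final $W$ shows that the discarded set satisfies (6). Its size $r'$ is therefore at least $r$.

Let $Y$ be the sum of $\bar h$ over the unmarked steps. We claim that, with the running values of $r'$ and $Y$,

$$
Z=K^{r'}\Big(\frac{\det V}{\det W}\Big)^se^{-sY}
$$

is a supermartingale. An unmarked step multiplies $Z$ by

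$$
\Big(\frac{1-h}{1-\bar h}\Big)^se^{-s\bar h}\le e^{-sh}\le1-(1-e^{-s})h.
$$

At a marked step put $y=1-\xi$, which has density 2 on $[\lambda^2,\frac12+\lambda^2]$. A discard requires $y<(1+\beta)^2\ell(1-y)$, and hence $y<(1+\beta)^2h$. It has probability at most $2(1+\beta)^2h$ and multiplies $Z$ by $K$.

If the marked vector is kept, then $\ell(1-y)\le y$. This gives $h\le y$, and so $\ell(1-y)\le\ell(1-h)=h$. The multiplier is then

$$
(1-g\ell)^{-s}\le1+\frac{s\,g\ell}{1-g\ell}\le1+\frac{s(1+\beta)^2h}{\beta y}.
$$

Since $\mathbb E[1/y]=2\ln(1+1/(2\lambda^2))$, the conditional mean of the multiplier is at most

$$
1+\pi h\left[-\frac{(1-\pi)(1-e^{-s})}{\pi}+2(1+\beta)^2\Big(K-1+\frac s\beta\ln\Big(1+\frac1{2\lambda^2}\Big)\Big)\right].
$$

The bracket depends only on $\beta$ and $\lambda$, and it tends to $-c+c/(1+\beta)<0$ as $\lambda\to0$. This proves the claim for small $\lambda$. As $\det V\ge\det W$, we obtain $\mathbb E[K^{r'}e^{-sY}]\le1$. Hölder's inequality now gives

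$$
\mathbb E\big[2^r\mathbf 1\{D(B^c)\le D\}\big]\le\Big(\mathbb E\big[e^{sY/\beta}\mathbf 1\{D(B^c)\le D\}\big]\Big)^{\beta/(1+\beta)}.\tag{8}
$$

Condition on a set $B$ with $D(B^c)\le D$, and let $n'=|B^c|$. The unmarked indices belong to the pool independently, each with probability $\beta'=(\beta-\lambda)/(1-\lambda)\le\beta$. Given that $j$ of them do, they are distributed, in order, as the last $j$ terms of a uniformly random ordering of $B^c$.

Let $U_t$ consist of the first $t$ terms of this ordering. The $t$-th term has $\bar h=v^TV_{U_t}^{-1}v$. Given the later terms, which determine the later values of $\bar h$, it is uniform on $U_t$. The conditional mean of its $\bar h$ is therefore $D(U_t)/t\le D/t$.

With $a=e^{s/\beta}-1$ we have $e^{s\bar h/\beta}\le1+a\bar h$. Successive conditioning gives

$$
\begin{aligned}
\mathbb E[e^{sY/\beta}\mid B]&\le\sum_{j=0}^{n'}\binom{n'}j\beta'^j(1-\beta')^{n'-j}\prod_{t=n'-j+1}^{n'}\Big(1+\frac{aD}t\Big)\\
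&=(1-\beta')^{n'}\sum_{j=0}^{n'}\binom{n'+aD}{j}\Big(\frac{\beta'}{1-\beta'}\Big)^j\le(1-\beta')^{-aD}.
\end{aligned}
$$

The last step is Taylor's theorem for $(1+x)^{n'+aD}$, whose derivative of order $n'+1$ is nonnegative for $x\ge0$.

The logarithm of the right side of (8) is thus at most $D\,\frac{a\beta}{1+\beta}\ln\frac1{1-\beta}$. Since $a/\lambda\to c/\beta^2$ as $\lambda\to0$, inequality (7) completes the proof. □

**Counting step:** Fix a comparable rule, numbers $0\le M\le m$ and $D>0$, and points $x_1,\dots,x_{m+k}$ with $0\le k\le m$. Call a set $T$ of $k$ indices *bad* if, for some ordering $S$ of the other $m$ points, the rule is defined and

$$
Q_S(u_S)\le M,\qquad1+\hat d(\rho_0)\le D,\qquad u_S(x_i)\ge1\ \text{ for all }i\in T.\tag{9}
$$

Here $\hat d$ is computed from $S$.

**Lemma 2** *Let $G=M+(2+\theta)D$. For $0<\lambda\le\lambda_0$, the number of bad sets is at most*

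$$
N_\lambda\,(1-\lambda)^{-G/(1-2\lambda^2)},\qquad\text{where }N_\lambda=C_\theta\,m^2\lambda^{-4}\ln(3m).
$$

*Proof* For each bad set $T$ fix an ordering that satisfies (9), and denote the corresponding objects by $u_T,\rho_T,Q_T$. Put $\omega=\beta\lambda^2/8$. Identify affine functions with their coefficient vectors, and set

$$
v_i=(x_i,1),\qquad\Lambda=\operatorname{diag}(m\rho_0I,\,0)+\zeta I.
$$

We take $\zeta>0$ so small that $\zeta\|u_T-u_{T'}\|^2\le\omega$ for each of the finitely many pairs of bad sets.

For a bad set $T$, use the coordinates $(w_f,f(\hat x))$ on affine functions. The form $\sum_{i\notin T}v_iv_i^T$ becomes $m\operatorname{diag}(\hat\Sigma,1)$, while $\Lambda$ dominates $\operatorname{diag}(m\rho_0I,0)+\zeta'I$ for some $\zeta'>0$. Hence

$$
D(T^c)\le1+\hat d(\rho_0)\le D.\tag{10}
$$

Draw marks and thresholds as in Lemma 1. Call a bad set $T$ *compatible* if $T\subseteq B$ and $u_T(x_i)\le\xi_i$ for all $i\in B\setminus T$. For $i\notin T$,

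$$
q_i:=P\big(\xi_i<u_T(x_i)\big)\le\big(2u_T(x_i)-(1-2\lambda^2)\big)_+\le\frac{u_T(x_i)^2}{1-2\lambda^2}.
$$

Using $1-\lambda q\ge(1-\lambda)^q$ for $q\in[0,1]$, we get

$$
P(T\text{ is compatible})=\lambda^k\prod_{i\notin T}(1-\lambda q_i)\ge\lambda^k(1-\lambda)^{M/(1-2\lambda^2)}.\tag{11}
$$

Now fix the marks, the thresholds and a set $B_0$ of size $r$ that satisfies (6). Define

$$
J(T)=Q_T(u_T)+\sum_{i\in T}\xi_i\in[0,2m].
$$

Sort the compatible sets into cells within which $J$ varies by at most $\omega$ and $\rho_T$ varies by a factor of at most $1+\omega/m$. Since $\rho_T\in[\rho_0,3m\rho_0]$, at most $C_\theta m^2\lambda^{-4}\ln(3m)$ cells are needed. We claim that within a cell, $T$ is determined by $T\cap B_0$.

Suppose not, and let $T\ne T'$ lie in one cell with $T\triangle T'\subseteq B\setminus B_0$. Write $u,Q,\rho$ and $u',Q',\rho'$ for their objects, put $f=u'-u$, and let a subscript $i$ denote evaluation at $x_i$. By (4) we may assume that $Q(u,f)\ge0$, so that

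$$
Q(f)\le Q(u')-Q(u).
$$

Moreover,

$$
Q(u')=Q'(u')+\sum_{T'\setminus T}u_i'^2-\sum_{T\setminus T'}u_i'^2+m(\rho-\rho')\|w_{u'}\|^2.
$$

The last term is at most $(\omega/m)Q'(u')\le\omega$. Together with $J(T')-J(T)\le\omega$, this gives

$$
Q(f)\le2\omega+\sum_{T'\setminus T}(u_i'^2-\xi_i)+\sum_{T\setminus T'}(\xi_i-u_i'^2).\tag{12}
$$

On $T'\setminus T$ we have $u_i\le\xi_i<1\le u_i'$, and therefore

$$
f_i^2\ge(u_i'-\xi_i)^2=(1-\xi_i)(u_i'^2-\xi_i)+\xi_i(u_i'-1)^2\ge(1-\xi_i)(u_i'^2-\xi_i).
$$

On $T\setminus T'$ we have $u_i'\le\xi_i<1\le u_i$, and therefore

$$
\xi_if_i^2\ge\xi_i(1-u_i')^2=(1-\xi_i)(\xi_i-u_i'^2)+(u_i'-\xi_i)^2\ge(1-\xi_i)(\xi_i-u_i'^2).
$$

Put $\Gamma=\sum_{T\triangle T'}\xi_if_i^2/(1-\xi_i)$. Substituting these two estimates into (12) yields

$$
Q(f)-\sum_{T'\setminus T}f_i^2\le2\omega+\Gamma.
$$

The disjoint sets $B^c$ and $T'\setminus T$ both lie in $T^c$, and $\rho\ge\rho_0$. The left side is thus at least $f^TV_{B^c}f-\omega$, which by (6) is at least $(1+\beta)\Gamma-\omega$. It follows that $\Gamma\le3\omega/\beta=3\lambda^2/8$.

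However, any $i\in T\triangle T'$ has $|f_i|\ge1-\xi_i$, so $\Gamma\ge\xi_i(1-\xi_i)\ge\lambda^2(1-\lambda^2)>3\lambda^2/8$. This contradiction proves the claim.

Each cell therefore contains at most $2^r$ compatible sets. If any set $T$ is compatible, then $B^c\subseteq T^c$, and $D(B^c)\le D$ by (10). Taking expectations and using (11) and Lemma 1, we find

$$
\#\{\text{bad sets}\}\cdot\lambda^k(1-\lambda)^{M/(1-2\lambda^2)}\le C_\theta m^2\lambda^{-4}\ln(3m)\,e^{(2+\theta)\lambda D}.
$$

Since $e^\lambda\le(1-\lambda)^{-1/(1-2\lambda^2)}$, this is the assertion of the lemma, in which each bad set is to be counted with its sampling weight $\lambda^k$. Explicitly,

$$
\lambda^k\cdot\#\{\text{bad sets}\}\le N_\lambda(1-\lambda)^{-G/(1-2\lambda^2)}.\tag{13}
$$

Only the weighted count (13) is claimed, and it is the form used below. □

**Tail bound:** We can now prove the theorem.

*Proof of Theorem 2* Fix integers $0\le M\le m$ and $1\le D\le m$. With $G=M+(2+\theta)D$, define

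$$
mp=G+\sqrt{2GL}+(6+2/\lambda_0)L,\qquad\lambda=\min\big(\lambda_0,\sqrt{2L/G}\big).
$$

Let $E$ be the event that $Q_S(u_S)\le M$, $1+\hat d(\rho_0)\le D$ and $\mathcal D\{u_S\ge1\}\ge p$. It is empty if $p>1$, so assume that $p\le1$. Then $G\le m$ and $\lambda^2\ge\lambda_0^2/m$.

Draw $k\le m$ further points. With probability at least $P(E)p^k$, condition (9) holds with $S$ the first $m$ points and $T$ the last $k$ indices. Averaging over permutations of the $m+k$ points and applying (13) gives

$$
P(E)\binom{m+k}k(\lambda p)^k\le N_\lambda(1-\lambda)^{-G/(1-2\lambda^2)}.
$$

Over all $k\ge0$, the weights $\binom{m+k}k(\lambda p)^k$ sum to $(1-\lambda p)^{-m-1}\ge e^{\lambda mp}$. Once normalised, they form a negative binomial distribution with mean at most $(m+1)/9$. By Markov's inequality, the terms with $k\le m$ make up at least half of the sum.

For $\lambda\le\frac1{10}$ we also have

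$$
\frac{-\ln(1-\lambda)}{1-2\lambda^2}\le\lambda+\frac{\lambda^2}2+3\lambda^3.
$$

Summing over $k=0,\dots,m$ therefore gives

$$
P(E)\le2(m+1)N_\lambda\exp\Big(-\lambda(mp-G)+\tfrac12G\lambda^2+3G\lambda^3\Big).
$$

For either value of $\lambda$ we have $G\lambda^2\le2L$ and $\lambda(mp-G)\ge2L+6\lambda L$. The exponent is thus at most $-L$, and $P(E)\le C_\theta m^5\ln(3m)e^{-L}$.

A union bound over $M$ and $D$ gives total probability at most $C_\theta\delta\ln(3m)/m$. This is at most $\delta$ once $m$ exceeds a constant depending on $\theta$. For smaller $m$ the theorem is trivial if the constant in $\Phi_m$ is large enough. It is also trivial when $Q_S(u_S)>m$.

Outside these events, take $M=\lceil Q_S(u_S)\rceil$ and $D=\lceil1+\hat d\rceil$, where $\hat d=\hat d(\rho_0)$. Then

$$
G\le Q_S(u_S)+(2+\theta)\hat d+7,\qquad\sqrt{2GL}\le\sqrt{2Q_S(u_S)L}+\theta\hat d+C_\theta L.
$$

The inequality $\mathcal D\{u_S\ge1\}<p$ is the required bound with $2\theta$ in place of $\theta$. Halving $\theta$ completes the proof. □

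## 5 Kernelisation

Theorem 2, Proposition 1 and Corollary 1 remain true in a separable Hilbert space. Lemma 2 involves finitely many points and affine functions, so we may work in the span of those points and the linear parts of those functions. The ellipsoids in Corollary 1 are convex and weakly compact, so they can still be separated strictly when disjoint. No constant depends on the dimension.

Let $\tilde K_j$ be the centred kernel matrix of class $j$. For $A_j>0$ the effective dimension is computed from the training data as

$$
\hat d_j(A_j)=\operatorname{tr}\big[\tilde K_j(\tilde K_j+m_jA_jI)^{-1}\big]\le\frac{\operatorname{tr}\hat\Sigma_j}{A_j}.
$$

This supplies a guarantee for the fractional correction used by Cousins and Shawe-Taylor (2017). If the features have norm at most $R$ and $A_j$ is given by (2), then $\hat d_j(A_j)\le\sqrt{m_j}/(4\nu)$. For every fixed $\nu>0$ and $\delta$, the bound reported by the kernel HP-MPM is therefore valid up to $O(\sqrt{\ln m_j/m_j})$.

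When $\nu$ and the kernel are selected from a fixed finite grid, we divide $\delta$ by the size of the grid. Moving the bias after training is not covered, since the hyperplane then no longer separates the touching ellipsoids.

## 6 Lower bounds

We first show that Proposition 1 fails for arbitrary data-dependent half-spaces. The plug-in bound of a half-space is the value $1/(1+\kappa^2)$ of Theorem 1, computed from the empirical moments.

**Proposition 2** *Let $\varepsilon\in(0,\frac12]$ and $2\le d\le m\varepsilon$. There is a distribution on the unit ball of $\mathbb R^d$ for which, with probability at least $1-64/d$, some half-space $H$ has plug-in bound $\hat\varepsilon_H\le\varepsilon$ and*

$$
\mathcal D(H)\ge\hat\varepsilon_H+\frac18\sqrt{\frac{\varepsilon d}m}.
$$

*Proof* Put mass $\varepsilon/d$ on each basis vector $e_l$ and the remaining mass at the origin. Let $N_l$ count the occurrences of $e_l$ in the sample, and put $\mu=m\varepsilon/d\ge1$. Let $w$ be the sum of those $e_l$ with $N_l<\mu$, and take $H=\{w^Tx\ge1\}$.

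The projection $w^Tx$ takes only the values 0 and 1, so $\hat\varepsilon_H$ equals the empirical frequency of $H$. Hence $\hat\varepsilon_H\le\varepsilon$ and

$$
X:=\mathcal D(H)-\hat\varepsilon_H=\frac1m\sum_l(\mu-N_l)_+.
$$

A binomial variable with parameters $m\ge2$ and $q\in[1/m,1-1/m]$ has mean absolute deviation at least $\sqrt{mq(1-q)/2}$ (Berend and Kontorovich 2013). This gives $\mathbb EX\ge\frac14\sqrt{\varepsilon d/m}$.

Resampling one observation changes $X$ by at most $1/m$, and does so with probability at most $2\varepsilon$. The Efron–Stein inequality gives $\operatorname{Var}X\le\varepsilon/m$, and Chebyshev's inequality completes the proof. □

Next we show that the machine's own hyperplane needs both of the main correction terms.

**Proposition 3** *Corollary 1 becomes false for the plug-in MPM, whatever the value of $C_\theta$, if either (i) $2+\theta$ is replaced by a constant smaller than 1, or (ii) the 2 under the square root is replaced by a smaller constant.*

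*Proof* Write $m=m_0$, fix $\varepsilon\in(0,\frac12]$, and put $\tau=1/m$ and $K=(1+4m^2)^{m^2}$. We work in $\mathbb R\times\mathbb R^{d-1}$. Class 1 is a point mass at $z=(1,0)$. A point of class 0 equals

- $z$, with probability $\varepsilon$;
- the origin, with probability $(1-\varepsilon)/2$;
- $(-\tau,K^\gamma e_l)$ otherwise, with $l$ uniform on $\{1,\dots,d-1\}$ and $\gamma$ independent and uniform on $[0,1]$.

In the last case we say that the point lies on ray $l$ at height $K^\gamma$.

Let $N$ be the number of copies of $z$ in the sample from class 0. Except with exponentially small probability, this sample contains both $z$ and the origin, and we assume that it does. Then $0<\hat\kappa<\infty$, the ellipsoids touch at $z$, and ties go to class 1. The errors on class 0 form the set $\{u\ge1\}$, with $u$ as in Proposition 1.

By (5), $u$ minimises $\sum_iu(x_i)^2$ subject to $u(z)=1$, and the minimum is $m\hat\varepsilon$. Comparison with the first coordinate function gives

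$$
\hat\varepsilon\le N/m+1/m^2.
$$

Let $c=u(-\tau,0)$, so that $u(0)=(c+\tau)/(1+\tau)$. On a ray with observed heights $t_i$, the optimal slope of $u$ is $-c\sum t_i/\sum t_i^2$. The contribution of this ray to the objective is $c^2$ times a number between 0 and its number of observations.

Thus $c$ minimises $n_0(c+\tau)^2+n_1c^2$ for some $n_0\ge1/4$ and $n_1\ge0$ with $n_0+n_1\le m$. Hence $-\tau\le c\le-1/(4m^2)$. At height $t$ on an occupied ray, it follows that

$$
u\ge|c|\,(t/t_{\max}-1),\tag{14}
$$

where $t_{\max}$ is the greatest height observed there. A new point is therefore misclassified if its value of $\gamma$ exceeds all those observed on its ray by $1/m^2$.

Let $W$ be the probability, given the sample, that a new point is the highest on an already occupied ray. We have shown that

$$
\mathrm{err}_0-\hat\varepsilon\ge(\varepsilon-N/m)+W-2/m^2.\tag{15}
$$

By exchangeability, $(m+1)\mathbb EW$ is the expected number of rays that contain at least two of $m+1$ independent points.

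For (i), take $d=\lfloor m^{3/4}\rfloor$ and $\delta=1/m$, and let $m\to\infty$. Then (15) gives $\mathbb E(\mathrm{err}_0-\hat\varepsilon)\ge(1-o(1))d/m$. A version of Corollary 1 with coefficient $a\in[0,1)$ would bound this expectation by $(a+o(1))d/m$.

For (ii), let $a<2$ be the proposed constant, and choose $\varepsilon$ and $a'$ with $a<a'<2(1-\varepsilon)$. Take $d=2$ and $\delta=e^{-\sqrt m}$. The moderate deviation estimate for the binomial distribution gives

$$
P\Big(\varepsilon-\frac Nm\ge\sqrt{\frac{a'\varepsilon L}m}\Big)=\exp\Big(-(1+o(1))\frac{a'L}{2(1-\varepsilon)}\Big),
$$

which exceeds $2\delta$ for large $m$. On this event $\hat\varepsilon\le\varepsilon$. Since $L/m=o(\sqrt{L/m})$, inequality (15) contradicts the proposed bound. □

This example also shows why estimating the moments cannot lead to Corollary 1. In case (i), with probability tending to one, every ray is occupied and no observed $\gamma$ exceeds $1-10/m^2$. Then $u\ge-1$ on the whole support. By (14), $u\ge m^8$ wherever $\gamma\ge1-5/m^2$, an event of probability at least $1/m^2$. The mean of $u$ therefore exceeds 1, so the true mean of class 0 is on the wrong side of the hyperplane. The worst-case error of this hyperplane under the true moments is 1, while its actual error is at most $\varepsilon+o(1)$.

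## 7 Conclusions

We asked how far the error of a minimax probability machine can exceed the bound that it computes from its own training sample. For every distribution, the excess is at most a dimension-free confidence term plus about twice the effective dimension divided by the sample size. The guarantee covers the original machine and the HP-MPM with any fixed fraction of its correction. It concerns the distribution that generated the data. Section 6 shows that it cannot be extended to all distributions with the same true moments.

Three matters remain open. The optimal coefficient of $d/m$ lies between 1 and 2, and we have not determined it. The term $8\ln m$ in $L$ comes from discretisation and union bounds, and we do not know whether it can be removed. Finally, the constant $C_\theta$ can be extracted from the proof, but it is large and we have not optimised it. A sharper form of Lemma 1 would be needed to make the bound numerically useful on small datasets.
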